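# Data augmentations for tangent lower bounds: an exact characterization and the price of conjugacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent lower bounds and data augmentations are two standard devices for replacing an intractable log-likelihood with a simpler one. Every augmentation induces a tangent bound, so every expectation-maximization (EM) algorithm is a minorize-maximize (MM) algorithm. Meng (2000) asked when the converse holds. The available answers cover special bounds, mainly through Laplace transform identities. This article gives a necessary and sufficient condition: under a mild continuity assumption, a tangent bound comes from an augmentation exactly when its gap is lower semicontinuous in a pseudometric generated by the gap itself. In logistic regression, the Böhning–Lindsay bound satisfies this condition and the optimal piece-wise quadratic bound of Anceschi et al. (2026) does not. We then determine what is lost when the augmentation must also be tractable. Every log-likelihood on $\mathbb R^p$ with bounded derivatives of orders two to five has an explicit conditionally Gaussian augmentation that can be sampled exactly. Its gap exceeds the guarantee of the quadratic MM bound by a factor of at most order $p$. This factor is unavoidable in the worst case, even for complete-data exponential families with $2^{p/4}$ prescribed terms. For regression models the factor is a constant, which extends conjugate Gibbs sampling to all such smooth regression likelihoods.

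**Keywords:** Conjugacy; Data Augmentation; Expectation-Maximization; Minorize-Maximize; Tangent Minorizer

## 1. Introduction

Many likelihoods can be neither maximized nor integrated in closed form. One remedy is to introduce latent variables that simplify the complete-data likelihood, as in EM (Dempster et al., 1977) and Gibbs sampling. Another is to bound the log-likelihood from below by a simple tangent function, as in MM (Lange et al., 2000) and local variational Bayes. The first remedy always produces an instance of the second. A bound obtained from an inequality, however, carries no evident latent structure, and so it does not come with a sampler or a mean-field interpretation.

Meng (2000, 2008) asked how to decide whether a given surrogate has an EM construction, however convoluted. Such constructions are known in particular problems (e.g., Zou and Li, 2008; Caron and Doucet, 2012), while for many MM algorithms the matter is unclear (Wu and Lange, 2010). We know of no earlier necessary and sufficient condition. Logistic regression illustrates the problem. The bound of Jaakkola and Jordan (2000) (PG) was derived by convexity, and was later shown by Durante and Rigon (2019) to arise from the Pólya-Gamma augmentation of Polson et al. (2013). It lies between the bound of Böhning and Lindsay (1988) (BL) and the sharper piece-wise quadratic (PQ) bound of Anceschi et al. (2026). Both of these were also derived without latent variables.

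In Section 3 we answer Meng's question by characterizing the bounds that arise from augmentations. We also show that the latent model can be taken regular when the gap is smooth and strict, and we classify the three logistic bounds. Most bounds turn out to be EM bounds, so the practical difference between the two principles lies in the tractability of the complete-data model. Section 4 measures this difference. We construct a conditionally Gaussian augmentation for every sufficiently smooth log-likelihood, at the cost of a factor of order $p$ in the gap, and prove that this order is optimal. Section 5 applies the construction to regression, where the cost is a constant. Earlier constructions are discussed in the Supplementary Material, which also contains all proofs.

## 2. Tangent lower bounds and data augmentations

Fix the data $y$ and let $\ell:\Theta\to\mathbb R$ be a log-likelihood on $\Theta\subseteq\mathbb R^p$. A *tangent minorizer* is a real-valued function $\underline\ell(\beta\mid\tilde\beta)$ whose *gap* satisfies

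$$
\Delta(\beta\mid\tilde\beta):=\ell(\beta)-\underline\ell(\beta\mid\tilde\beta)\ge0,\qquad \Delta(\tilde\beta\mid\tilde\beta)=0 .
$$

An *augmentation* is a positive function $p(y,z\mid\beta)$ whose integral in $z$, with respect to a $\sigma$-finite measure, equals $e^{\ell(\beta)}$. Let $P_\beta$ be the conditional law of $z$, with density $p_\beta(z)=p(y,z\mid\beta)e^{-\ell(\beta)}$ and expectation $\mathbb E_\beta$. Up to a term free of $\beta$, the E-step at $\tilde\beta$ returns

$$
\mathbb E_{\tilde\beta}\log\frac{p(y,z\mid\beta)}{p_{\tilde\beta}(z)}=\ell(\beta)-\mathrm{KL}(P_{\tilde\beta}\,\|\,P_\beta).
$$

We therefore call $\underline\ell$ an *EM bound* if some augmentation satisfies

$$
\Delta(\beta\mid\tilde\beta)=\mathrm{KL}(P_{\tilde\beta}\,\|\,P_\beta)\qquad\forall\,\beta,\tilde\beta\in\Theta. \tag{1}
$$

Any family of positive densities $p_\beta$ defines the augmentation $e^{\ell(\beta)}p_\beta(z)$, so (1) is a property of the gap alone. Positivity is no restriction, since finite divergences force the $P_\beta$ to be mutually absolutely continuous.

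In logistic regression, $\Theta=\mathbb R^p$ and $\ell(\beta)=\sum_{i=1}^n[(y_i-\tfrac12)x_i^\top\beta+h(x_i^\top\beta)]$, where $h(r)=-\log(e^{r/2}+e^{-r/2})$ and $x_i^\top$ is the $i$th row of the design $X$. The three minorizers replace $h(r)$, at $\zeta=x_i^\top\tilde\beta$, with

$$
\begin{aligned}
\underline h_{\rm BL}(r\mid\zeta)&=h(\zeta)+h'(\zeta)(r-\zeta)-(r-\zeta)^2/8,\\
\underline h_{\rm PG}(r\mid\zeta)&=h(\zeta)-w_{\rm PG}(\zeta)(r^2-\zeta^2)/2,\\
\underline h_{\rm PQ}(r\mid\zeta)&=h(\zeta)-w_{\rm PQ}(\zeta)(r^2-\zeta^2)/2-\nu_{\rm PQ}(\zeta)(|r|-|\zeta|).
\end{aligned}
$$

Here $w_{\rm PG}=\tanh(\zeta/2)/(2\zeta)$, $w_{\rm PQ}=2w_{\rm PG}-2\log\cosh(\zeta/2)/\zeta^2$ and $\nu_{\rm PQ}=|\zeta|(w_{\rm PG}-w_{\rm PQ})$, all extended by continuity to $\zeta=0$.

We use two known facts. First, $h\ge\underline h_{\rm PQ}\ge\underline h_{\rm PG}$, and $\underline h_{\rm PQ}(0\mid\zeta)=h(0)$ for all $\zeta$ (Anceschi et al., 2026). Second, $h(r)-\underline h_{\rm PG}(r\mid\zeta)=\mathrm{KL}[\mathrm{PG}(1,\zeta)\,\|\,\mathrm{PG}(1,r)]$ (Durante and Rigon, 2019).

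## 3. A characterization of EM bounds

By Pinsker's inequality, a Kullback–Leibler divergence dominates the square of a distance. The largest pseudometric whose square is dominated by $\Delta$ is

$$
d_\Delta(\beta,\beta')=\inf\sum_{k=1}^m\min\{\Delta(\beta_k\mid\beta_{k-1}),\,\Delta(\beta_{k-1}\mid\beta_k)\}^{1/2},
$$

where the infimum runs over all finite chains $\beta=\beta_0,\dots,\beta_m=\beta'$ in $\Theta$. This pseudometric decides whether (1) has a solution.

**Theorem 1.** *Assume that $\Delta(\beta\mid\tilde\beta)\to0$ as $\beta\to\tilde\beta$, for every $\tilde\beta\in\Theta$. Then $\underline\ell$ is an EM bound if and only if $\Delta$ is lower semicontinuous with respect to $d_\Delta$, that is,*

$$
d_\Delta(\beta_k,\beta)\to0,\quad d_\Delta(\tilde\beta_k,\tilde\beta)\to0\quad\Longrightarrow\quad\liminf_k\Delta(\beta_k\mid\tilde\beta_k)\ge\Delta(\beta\mid\tilde\beta).
$$

No convexity, differentiability or transform identity is involved. The construction uses latent observations that are rare but very precise. Suppose that a Poisson number of observations, with mean $\varepsilon a(\beta)$, measure $f(\beta)$ with variance $\varepsilon/2$. The resulting divergence is $a(\tilde\beta)[f(\beta)-f(\tilde\beta)]^2+O(\varepsilon)$. The functions $a$ and $f$ can be chosen separately, and countably many such terms reproduce the gap exactly.

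**Corollary 2.** *Suppose that $\Delta$ is continuous and that $\Delta\ge d^2$ for a metric $d$ inducing the Euclidean topology on $\Theta$. Then $\underline\ell$ is an EM bound. In particular, for any minorizer with continuous gap and any $\varepsilon>0$, the function $\underline\ell(\beta\mid\tilde\beta)-\varepsilon\|\beta-\tilde\beta\|^2$ is an EM bound.*

For example, the gap $\|\beta-\tilde\beta\|^a$ on $\mathbb R^p$ arises from an augmentation when $0<a\le2$. It does not when $a>2$, because subdividing segments gives $d_\Delta\equiv0$.

### *3.1 Regularity of the latent model*

Classical EM theory identifies the curvature of the gap with the Fisher information of the missing data. Theorem 1 does not guarantee this identity. The next result does, so the conclusion is not an artifact of irregular models.

**Theorem 3.** *Let $\Theta$ be open and let $\Delta$ be $C^\infty$. Assume that for every compact $C\subset\Theta$ there is $c_C>0$ such that*

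$$
\Delta(\beta\mid\tilde\beta)\ge c_C\min\{1,\|\beta-\tilde\beta\|^2\}\quad\text{whenever }\beta\in C\text{ or }\tilde\beta\in C. \tag{2}
$$

*Then (1) holds for an augmentation in which $p_\beta(z)$ is $C^\infty$ in $\beta$, the score has mean zero, and the Fisher information at every $\tilde\beta$ equals $\nabla_\beta^2\Delta(\beta\mid\tilde\beta)|_{\beta=\tilde\beta}$.*

On $\Theta=\mathbb R^p$, this covers any quadratic minorizer of a smooth log-likelihood with fixed curvature $B$ such that $-\nabla^2\ell\preceq B-\varepsilon I$. A penalty shared by $\ell$ and $\underline\ell$ cancels from the gap and need not be smooth.

### *3.2 The three logistic bounds*

We call an augmentation *Gaussian* if $\log p(y,z\mid\beta)$ is a polynomial of degree at most two in $\beta$, for every $z$.

**Proposition 4.** *Consider logistic regression with $X\ne0$.*

1. *$\underline\ell_{\rm BL}$ is an EM bound. When $n=p=1$, it is not induced by any Gaussian augmentation.*
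2. *$\underline\ell_{\rm PQ}$ is not an EM bound.*
3. *$(1-\varepsilon)\underline\ell_{\rm PQ}+\varepsilon\underline\ell_{\rm PG}$ is an EM bound for every $\varepsilon\in(0,1]$.*

The PQ bound owes its optimality to an additional contact with $h$ at the origin, and this same contact rules out latent variables. Among bounds spanned by $1,r,r^2,|r|$, there are thus EM bounds sharper than PG. Their supremum is PQ, and it is not attained.

## 4. The price of conjugacy

The augmentations of Section 3 are not intended for computation. Useful augmentations have complete-data log-likelihoods in a simple family that is fixed in advance.

Let $V$ be a finite-dimensional linear space of functions on $\mathbb R^p$ containing all polynomials of degree at most two. An augmentation is *$V$-conjugate* if $\log p(y,z\mid\cdot)\in V$ for every $z$. The smallest $V$ gives the Gaussian augmentations. Adding the functions $|x_i^\top\beta|$ gives the space in which the PQ bound lies.

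Let $\mathcal F_p$ be the class of $C^5$ functions $\ell:\mathbb R^p\to\mathbb R$ whose derivatives of orders $2,3,4,5$ have operator norm at most one everywhere. Each $\ell\in\mathcal F_p$ has the Böhning–Lindsay minorizer

$$
\ell(\tilde\beta)+(\beta-\tilde\beta)^\top\nabla\ell(\tilde\beta)-\|\beta-\tilde\beta\|^2/2, \tag{3}
$$

which belongs to $V$ and has gap at most $\|\beta-\tilde\beta\|^2$. The best corresponding guarantee for conjugate augmentations is

$$
\Pi(V)=\sup_{\ell\in\mathcal F_p}\ \inf_{V\text{-conjugate}}\ \sup_{\beta\ne\tilde\beta}\ \frac{\mathrm{KL}(P_{\tilde\beta}\,\|\,P_\beta)}{\|\beta-\tilde\beta\|^2}.
$$

Theorems 5 and 6 show that, for universal constants $c>0$ and $p_0$,

$$
c\,p\le\Pi(V)\le70\,p\qquad\text{whenever } p\ge p_0\text{ and }\dim V\le2^{p/4}.
$$

### *4.1 A Gaussian augmentation for smooth log-likelihoods*

**Theorem 5.** *For every $p\ge1$, each $\ell\in\mathcal F_p$ has a Gaussian augmentation with $-\nabla_\beta^2\log p(y,z\mid\beta)=\omega(z)I$, where $\omega>0$ and*

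$$
\mathbb E_\beta\,\omega\le138\,p,\qquad \mathrm{KL}(P_{\tilde\beta}\,\|\,P_\beta)\le70\,p\,\|\beta-\tilde\beta\|^2\qquad\forall\,\beta,\tilde\beta.
$$

*An exact draw from $P_\beta$ uses an expected number of evaluations of $\ell$ and its directional derivatives that is bounded by a universal constant.*

The idea is to average quadratic minorizers over a random tangent location and then restore the missing mass. For $v\in\mathbb R^p$, let

$$
\alpha_v(\beta)=\tfrac12\exp\{\ell(\beta+v)-v^\top\nabla\ell(\beta+v)-\ell(\beta)-\|v\|^2\},\qquad g_v=1-\alpha_v .
$$

Set $T=1/(8p)$ and $k_p=p(p+2)/3$. Let $\nu$ be the measure on $(0,T]$ with a unit atom at $T$ and density $30k_pt$ on $(0,T)$. For a unit vector $u$, with directional derivative $\partial_u$, define

$$
w_v(u,t,\xi)=\begin{cases}g_v(\xi)-\partial_u^2g_v(\xi)/16-15k_pT^2/2,&t=T,\\ 1/2+\partial_u^4g_v(\xi)/120,&t<T.\end{cases}
$$

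Given $\beta$, the latent variable is generated as follows.

1. Draw $v\sim N(0,I/p)$. With probability $\alpha_v(\beta)$, record only $\zeta=\beta+v$ and stop.
2. Otherwise, propose $u$ uniformly on the unit sphere, $t$ from the normalized measure $\nu$, and $\xi\sim N(\beta,tI)$. Accept with probability $4w_v(u,t,\xi)/5$, and repeat with the same $v$ until a proposal is accepted.
3. Record $(v,u,t,\xi)$ and return to step 1.

The latent variable $z$ consists of $\zeta$ and the recorded tuples $(v_j,u_j,t_j,\xi_j)$, $j=1,\dots,M$. Up to a term free of $\beta$, the complete-data log-likelihood is

$$
(\beta-\zeta)^\top\nabla\ell(\zeta)-\frac{p+2}{2}\|\beta-\zeta\|^2-\sum_{j=1}^M\frac{\|\beta-\xi_j\|^2}{2t_j}. \tag{4}
$$

Neither concavity nor symmetry of $\ell$ is required.

### *4.2 Optimality of the order $p$*

**Theorem 6.** *There are universal constants $c>0$ and $p_0$ with the following property. If $p\ge p_0$ and $\dim V\le2^{p/4}$, then there is $\ell\in\mathcal F_p$, with $I/2\preceq-\nabla^2\ell\preceq I$, for which every $V$-conjugate augmentation satisfies*

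$$
\mathrm{KL}(P_{\tilde\beta}\,\|\,P_0)\ge c\,p\quad\text{for some }\tilde\beta\text{ with }\|\tilde\beta\|\le1.
$$

The example is a strongly concave quadratic with many small bumps. It is a worst case over $\mathcal F_p$ and is not claimed to be a regression likelihood.

For Gaussian augmentations the loss in the gap is also a loss in speed. Adding a linear term to $\ell$ and to $\log p(y,z\mid\beta)$ leaves $P_\beta$ unchanged. This is how a single Pólya-Gamma law serves all responses. Recall that the EM rate matrix at a maximizer $\hat\beta$ is $I+W^{-1}\nabla^2\ell(\hat\beta)$, where $W$ is the expected complete-data curvature at $\hat\beta$ (Dempster et al., 1977).

**Corollary 7.** *Let $\ell$ be given by Theorem 6 when $V$ is the space of quadratics. For every Gaussian augmentation of $\ell$ with finite divergences, there is $a\in\mathbb R^p$ such that the induced EM algorithm for $\ell(\beta)+a^\top\beta$ has a rate matrix with an eigenvalue at least $1-1/(2cp)$. For every $a$, the MM algorithm based on (3) at least halves the distance to the maximizer at each step.*

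## 5. Applicability to regression models

In regression, Theorem 5 can be applied to each observation with $p=1$, so the dimension factor disappears. Let $\ell(\beta)=\sum_{i=1}^n\ell_i(x_i^\top\beta)$ with $\ell_i\in\mathcal F_1$. Any $C^5$ term with bounded derivatives of orders two to five takes this form after rescaling $x_i$. Consider the prior $N(0,\Omega_0)$, and let $\lambda$ be the largest eigenvalue of $X\Omega_0X^\top$.

**Corollary 8.** *The posterior has an exact two-block Gibbs sampler with the following properties.*

1. *Given $\beta$, the latent variables $z_1,\dots,z_n$ are independent, and each is drawn with a bounded expected number of evaluations of $\ell_i$ and its derivatives.*
2. *Given $z$, the vector $\beta$ is Gaussian with precision $\Omega_0^{-1}+X^\top\mathrm{diag}(\omega_1,\dots,\omega_n)X$, where $\mathbb E_\beta\,\omega_i\le138$.*
3. *If every $\ell_i$ is concave, the spectral gap of the chain on $\beta$ is at least $c'/(1+\lambda)$, for a universal $c'>0$.*

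The relaxation time has the order established for specialized probit and logit samplers (Lee and Zhang, 2024; Ascolani and Zanella, 2025). Our constants are not optimized, and the construction is not meant to replace the Pólya-Gamma sampler for the logit link. Its use is for likelihoods that have no special integral identity.

# Supplementary Material

## A. Previously proposed constructions

Meng (2000, 2008) considered surrogates obtained by linearizing a convex term. He gave an EM construction when the exponential of that term is a moment generating function. The correspondence between Bregman divergences and exponential families (Banerjee et al., 2005) rests on the same condition. The BL bound fails it: the relevant function is $e^{r^2/8}/\cosh(r/2)$, which has poles at $\pm i\pi$, whereas an everywhere finite moment generating function is entire.

Palmer et al. (2006) and Polson and Scott (2016) compared Gaussian envelopes with Gaussian mixtures. Their scale mixtures require complete monotonicity, and location mixtures of fixed variance require an analytic likelihood. Theorem 5 requires only five derivatives.

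Two results are close to Theorems 1 and 3. For finite parameter sets, Pomatto et al. (2023) show that every strictly positive array of pairwise Kullback–Leibler divergences is attained. Lê (2005) realizes a prescribed metric and cubic tensor in a statistical model, which concerns only the expansion of a divergence along the diagonal.

Our proofs also borrow three general ideas. Removing a strictly positive remainder in stages follows Nash (1954). Keeping rejected proposals as latent variables follows Rao et al. (2016). Lemma B.3 is a heat-kernel analogue of the positive expansions used in Bernoulli factories (Holtz et al., 2011).

## B. Technical lemmas and proofs

### *B.1 Technical lemmas*

Call a finite function $K$ on $\Theta\times\Theta$ *realizable* if $K(\beta\mid\tilde\beta)=\mathrm{KL}(P_{\tilde\beta}\,\|\,P_\beta)$ for a family with positive densities. Put $\Psi(s,t)=s\log(s/t)-s+t$ for $s,t>0$. The inequality $\log x\le x-1$ gives $0\le\Psi(s,t)\le(s-t)^2/t$.

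**Lemma B.1.** *(i) A finite or pointwise convergent countable sum of realizable functions is realizable. (ii) For $\psi:\Theta\to[0,\infty)$, $f:\Theta\to\mathbb R$ and $\delta,\varepsilon>0$, the following function is realizable:*

$$
[\psi(\tilde\beta)+\delta]\,[f(\beta)-f(\tilde\beta)]^2+\varepsilon\,\Psi(\psi(\tilde\beta)+\delta,\ \psi(\beta)+\delta). \tag{B.1}
$$

*Proof.* (i) Finite sums are realized by independent observations. For a series $\sum_{j\ge1}K_j$, draw $J=j$ with probability $2^{-j}$, independently of $\beta$. Reveal $J$ together with $2^J$ independent observations from the $J$th family. The divergence is $\sum_j2^{-j}2^jK_j$.

(ii) Let $a=\psi+\delta$. Draw a Poisson count with mean $\varepsilon a(\beta)$, followed by that many independent $N(f(\beta),\varepsilon/2)$ variables. The count contributes $\varepsilon\Psi(a(\tilde\beta),a(\beta))$. Each Gaussian variable contributes $[f(\beta)-f(\tilde\beta)]^2/\varepsilon$, and their expected number under $\tilde\beta$ is $\varepsilon a(\tilde\beta)$. The chain rule gives (B.1). ∎

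**Lemma B.2.** *Let $d$ be a totally bounded pseudometric on $\Theta$. Let $F\ge0$ be $d$-Lipschitz in each argument and vanish on the diagonal. For every $\eta>0$ there is a realizable, $d$-Lipschitz function $K$ with $F-\eta\le K\le F+\eta d^2$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $F$, and note that $F$ is bounded. Fix $r>0$ and a finite $r/2$-net $b_1,\dots,b_m$. Define the bounded Lipschitz functions

$$
\psi_i(\beta)=\frac{(r-d(\beta,b_i))_+}{\sum_k(r-d(\beta,b_k))_+},\qquad f_i(\beta)=\Big(\sqrt{F(\beta\mid b_i)}-\sqrt{Lr}\Big)_+ .
$$

Suppose that $\psi_i(\tilde\beta)>0$. Then $F(\tilde\beta\mid b_i)\le Lr$, so $f_i(\tilde\beta)=0$. Also $|F(\beta\mid b_i)-F(\beta\mid\tilde\beta)|\le Lr$ for every $\beta$. Since $x-2\sqrt{sx}\le(\sqrt x-\sqrt s)_+^2\le(x-s)_+$ for $x,s\ge0$, we obtain

$$
F(\beta\mid\tilde\beta)-Lr-2\sqrt{Lr\sup F}\le f_i(\beta)^2\le F(\beta\mid\tilde\beta).
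$$

The $\psi_i$ sum to one. Hence, for small $r$, the function $E=\sum_i\psi_i(\tilde\beta)[f_i(\beta)-f_i(\tilde\beta)]^2$ lies between $F-\eta$ and $F$.

Let $K$ be the sum of the functions (B.1) built from $(\psi_i,f_i)$, with $\varepsilon=\delta^2$. It is realizable and Lipschitz, and

$$
0\le K-E\le\delta\sum_i\big\{[f_i(\beta)-f_i(\tilde\beta)]^2+[\psi_i(\beta)-\psi_i(\tilde\beta)]^2\big\}.
$$

The right side is at most $\eta d^2$ for small $\delta$. ∎

The last lemma uses the notation of Section 4.1. Let $\phi_t$ be the $N(0,tI)$ density and $\sigma$ the uniform law on the unit sphere.

**Lemma B.3.** *For $\ell\in\mathcal F_p$ and every $v$, we have $\tfrac12e^{-3\|v\|^2/2}\le\alpha_v\le\tfrac12e^{-\|v\|^2/2}$ and $0<w_v\le5/4$. Moreover,*

$$
g_v(\beta)=\iiint w_v(u,t,\xi)\,\phi_t(\xi-\beta)\,d\xi\,\nu(dt)\,\sigma(du). \tag{B.2}
$$

*Proof.* The bounds on $\alpha_v$ follow by expanding $\ell(\beta)$ around $\beta+v$. In particular $g_v\in[1/2,1]$.

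For $k=1,\dots,4$, the $k$th derivative in $\beta$ of the exponent of $\alpha_v$ is

$$
\nabla^k\ell(\beta+v)-\nabla^k\ell(\beta)-\nabla^{k+1}\ell(\beta+v)[v].
$$

Its norm is at most $s:=2\|v\|$. Thus $g_v$ has bounded continuous derivatives up to order four, and

$$
|\partial_u^2g_v|\le\tfrac12e^{-s^2/8}(s+s^2)<3,\qquad
|\partial_u^4g_v|\le\tfrac12e^{-s^2/8}(s+7s^2+6s^3+s^4)<60 .
$$

Here we used $\max_s s^ke^{-s^2/8}=(4k/e)^{k/2}$, which is below $1.3,\ 3,\ 9.3,\ 35$ for $k=1,2,3,4$. Since $k_pT^2\le1/64$, we get $25/128\le w_v\le19/16$ at $t=T$, and $0<w_v<1$ for $t<T$.

Let $\mathsf L$ be the Laplacian and write $g=g_v$. The heat equation gives

$$
\frac{d}{dt}\Big[\phi_t*\Big(g-\frac t2\mathsf Lg\Big)\Big]=-\frac t4\,\phi_t*\mathsf L^2g .
$$

Integrating over $(0,T)$,

$$
g=\phi_T*\Big(g-\frac T2\mathsf Lg\Big)+\int_0^T\frac t4\,\phi_t*\mathsf L^2g\,dt .
$$

The second and fourth moments of $\sigma$ give $\mathsf Lg=p\int\partial_u^2g\,d\sigma$ and $\mathsf L^2g=k_p\int\partial_u^4g\,d\sigma$. Substitution yields (B.2), because $pT/2=1/16$ and the constant terms of $w_v$ cancel: $\tfrac12\nu((0,T))=15k_pT^2/2$. ∎

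### *B.2 Proofs*

**Proof of Theorem 1.** Suppose that (1) holds. By Pinsker's inequality and the triangle inequality, the total variation distance between $P_\beta$ and $P_{\beta'}$ is at most $d_\Delta(\beta,\beta')$. The formula

$$
\mathrm{KL}(P\,\|\,Q)=\sup_{f\text{ bounded}}\Big\{\int f\,dP-\log\int e^f\,dQ\Big\}
$$

shows that KL is jointly lower semicontinuous in total variation. This proves necessity.

For sufficiency, we first replace $d_\Delta$ with a totally bounded pseudometric. By the continuity assumption, a countable Euclidean-dense subset $\{b_k\}$ of $\Theta$ is also $d_\Delta$-dense. Put

$$
d(\beta,\beta')=\sup_{k\ge1}2^{-k}\big|\min\{1,d_\Delta(\beta,b_k)\}-\min\{1,d_\Delta(\beta',b_k)\}\big| .
$$

Then $d$ is totally bounded and $d\le d_\Delta$. If $d(\beta_j,\beta)\to0$ and $d_\Delta(\beta,b_k)<\epsilon<1$, then eventually $d_\Delta(\beta_j,\beta)<2\epsilon$. So $d$ and $d_\Delta$ have the same convergent sequences. Consequently $\Delta\ge d^2$, and $\Delta$ is lower semicontinuous with respect to $d$.

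The functions

$$
\Delta_m(\beta\mid\tilde\beta)=\inf_{b,\tilde b\in\Theta}\{\Delta(b\mid\tilde b)+m\,d(\beta,b)+m\,d(\tilde\beta,\tilde b)\}
$$

are Lipschitz and satisfy $0\le\Delta_m\le\Delta$. By lower semicontinuity they increase pointwise to $\Delta$.

We now construct realizable Lipschitz functions $K_m$ and numbers $\gamma_m>0$ such that $S_m=K_1+\dots+K_m$ satisfies

$$
\Delta_m-2/m\le S_m\le\Delta-\gamma_md^2. \tag{B.3}
$$

Start with $S_0=0$ and $\gamma_0=1$, for which the upper bound holds. Given $S_{m-1}$, let $F=(\Delta_m-S_{m-1})_+$. This function is bounded and Lipschitz, vanishes on the diagonal, and is at most $\Delta-S_{m-1}$.

Choose $\tau\in(0,1)$ with $\tau\sup F\le1/m$. Obtain $K_m$ by applying Lemma B.2 to $(1-\tau)F$ with $\eta=\min\{1/m,\ \tau\gamma_{m-1}/2\}$. Then $S_m\ge S_{m-1}+F-2/m\ge\Delta_m-2/m$, and

$$
\Delta-S_m\ge\tau(\Delta-S_{m-1})-\eta d^2\ge\tfrac12\tau\gamma_{m-1}d^2 .
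$$

This proves (B.3) with $\gamma_m=\tau\gamma_{m-1}/2$. Therefore $\Delta=\sum_mK_m$, which is realizable by Lemma B.1(i). ∎

**Proof of Corollary 2.** Since $d\le d_\Delta$, convergence in $d_\Delta$ implies Euclidean convergence. Continuity of $\Delta$ then gives the condition of Theorem 1. For the last claim take $d(\beta,\tilde\beta)=\sqrt\varepsilon\,\|\beta-\tilde\beta\|$. ∎

**Proof of Theorem 3.** Let $\mathcal R$ be the class of $C^\infty$ functions on $\Theta\times\Theta$ that vanish on the diagonal and satisfy (2). Fix $R\in\mathcal R$, a compact $C\subset\Theta$ and $\eta>0$. We claim that there is a finite sum $K$ of functions (B.1), with smooth $\psi$ and $f$, such that $R-K\in\mathcal R$ and $R-K$ has $C^2$ norm at most $\eta$ on $C\times C$.

*Step 1: a smooth square root.* We write $R=(\beta-\tilde\beta)^\top A(\beta,\tilde\beta)(\beta-\tilde\beta)$ with $A$ smooth and positive definite. Near the diagonal, take

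$$
A=\int_0^1(1-t)\,\nabla_\beta^2R(\tilde\beta+t(\beta-\tilde\beta)\mid\tilde\beta)\,dt,
$$

which is positive definite there by (2). Off the diagonal, take $A=R\,\|\beta-\tilde\beta\|^{-2}I$. Combine the two choices with a smooth partition of unity. Then $G=A^{1/2}(\beta-\tilde\beta)$ is smooth, vanishes on the diagonal, and satisfies $\|G\|^2=R$.

*Step 2: approximation.* Choose $\tau\in(0,1)$ so that $\tau R$ has $C^2$ norm at most $\eta/2$ on $C\times C$. Let $\chi:\Theta\to[0,1]$ be smooth, compactly supported, and equal to one near $C$. Put

$$
H(\beta,b)=\sqrt{1-\tau}\,\chi(\beta)\chi(b)\,G(\beta,b),
$$

extended by zero to $\mathbb R^{2p}$. For a nonnegative smooth mollifier $\varrho_s$ supported in the ball of radius $s$, consider

$$
E_s(\beta\mid\tilde\beta)=\int\varrho_s(b-\tilde\beta)\,\|H(\beta,b)-H(\tilde\beta,b)\|^2\,db .
$$

All derivatives of $H$ are bounded, and $H$ vanishes on the diagonal. The substitution $b=\tilde\beta+su$ therefore shows that $E_s\to\|H\|^2$ in the uniform $C^2$ norm on $\mathbb R^{2p}$ as $s\to0$.

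For fixed $s$, Riemann sums converge to $E_s$ in the same norm. These sums have the form $\sum_i\psi_i(\tilde\beta)[f_i(\beta)-f_i(\tilde\beta)]^2$ with $\psi_i\ge0$. For small $s$, all $\psi_i$ and $f_i$ are smooth and supported in a fixed compact neighbourhood $C'\subset\Theta$ of the support of $\chi$.

Replace each term with (B.1), taking first $\delta$ and then $\varepsilon$ small. This gives a sum $K$ for which the error $e=K-\|H\|^2$ has arbitrarily small uniform $C^2$ norm.

*Step 3: the remainder.* Both $e$ and $\nabla_\beta e$ vanish on the diagonal, so $|e|\le\|e\|_{C^2}\min\{1,\|\beta-\tilde\beta\|^2\}$. Also $e=0$ when both arguments lie outside $C'$. By (2) for $R$ and $C'$, we can thus arrange that $|e|\le\tau R/2$ everywhere and $\|e\|_{C^2}\le\eta/2$.

Since $\|H\|^2\le(1-\tau)R$, we have $R-K\ge\tau R/2$, and so $R-K\in\mathcal R$. Near $C\times C$ we have $R-K=\tau R-e$. This proves the claim.

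*Step 4: iteration.* Apply the claim to successive remainders, starting from $\Delta$, along a compact exhaustion of $\Theta$ and with $\eta=1/m$. This gives $\Delta=\sum_mK_m$, with local $C^2$ convergence.

The Poisson–Gaussian family of Lemma B.1(ii) has smooth densities and a centred score. Its Fisher information is $2a\nabla f\nabla f^\top+\varepsilon\nabla a\nabla a^\top/a$, which is the Hessian of (B.1) on the diagonal. In the construction of Lemma B.1(i), Fisher informations add exactly as divergences do. The total information is therefore $\sum_m\nabla_\beta^2K_m=\nabla_\beta^2\Delta$ on the diagonal. The score is square integrable and centred given $J$, so it has mean zero. ∎

**Proof of Proposition 4.** For the existence claims it suffices to realize the scalar gap, since independent latent variables then realize the sum over observations.

*Part 1.* Since $h''(s)+1/4=\tanh^2(s/2)/4$,

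$$
\Delta_{\rm BL}(r\mid\zeta)=\frac{(r-\zeta)^2}{4}\int_0^1(1-t)\tanh^2\Big(\frac{\zeta+t(r-\zeta)}2\Big)dt .
$$

Let $m=\max\{|r|,|\zeta|\}$. If $|\zeta+t(r-\zeta)|<m/8$ for some $t\in[0,1]$, then $|r-\zeta|\ge7m/8$. So the set of such $t$ has length at most $2/7$, and $1-t$ integrates to at least $25/98>1/4$ over its complement. Hence

$$
\Delta_{\rm BL}(r\mid\zeta)\ge\frac{(r-\zeta)^2}{16}\tanh^2(m/16)\ge[\varphi(r)-\varphi(\zeta)]^2,\qquad\varphi(r)=\frac14\int_0^r|\tanh(s/16)|\,ds .
$$

The function $\varphi$ is a homeomorphism of $\mathbb R$, so Corollary 2 applies.

Now suppose that a Gaussian augmentation realizes $\Delta_{\rm BL}$. Then $p_r(z)/p_0(z)=\cosh(r/2)\exp(b_zr-\omega_zr^2/2)$ for some $b_z$ and $\omega_z$. Moreover,

$$
\mathbb E_0\big[(\sqrt{p_r/p_0}-1)^2\big]\le\mathrm{KL}(P_0\,\|\,P_r)=\Delta_{\rm BL}(r\mid0)=O(r^4).
$$

Divide by $r^2$ and let $r\to0$. Fatou's lemma gives $b_z=0$ almost everywhere. Thus $P_r=P_{-r}$, which contradicts $\Delta_{\rm BL}(r\mid-r)>0$ for $r\ne0$.

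*Part 2.* The PQ gap satisfies $\Delta(0\mid\tilde\beta)=0$ for all $\tilde\beta$. Under (1), every $P_{\tilde\beta}$ would equal $P_0$, so $\Delta$ would vanish identically. But $\Delta(\beta\mid0)=\sum_i[(x_i^\top\beta)^2/8-\log\cosh(x_i^\top\beta/2)]$ is positive whenever $X\beta\ne0$.

*Part 3.* The scalar gap $\Delta=(1-\varepsilon)\Delta_{\rm PQ}+\varepsilon\Delta_{\rm PG}$ is a continuous function of $(|r|,|\zeta|)$. Let $\mu(r)$ be the mean of $e^{-\omega}$ under $\mathrm{PG}(1,r)$. This law is the tilt of the nondegenerate law $\mathrm{PG}(1,0)$ by $e^{-\omega r^2/2}$, so $\mu$ is continuous and strictly increasing in $|r|$. Pinsker's inequality gives $\Delta\ge\varepsilon\Delta_{\rm PG}\ge\varepsilon[\mu(r)-\mu(\zeta)]^2$. Hence $d_\Delta(r_k,r)\to0$ implies $|r_k|\to|r|$, and Theorem 1 applies. ∎

**Proof of Theorem 5.** Since $k_p\le p^2$,

$$
\nu((0,T])=1+15k_pT^2<5/4,\qquad\int t^{-1}\nu(dt)=8p+30k_pT<12p .
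$$

By Lemma B.3, the acceptance probabilities in steps 1 and 2 lie in $(0,1]$. A proposal in step 2 succeeds with probability at least $\tfrac12(4/5)^2$. The accepted triple has density $w_v(u,t,\xi)\phi_t(\xi-\beta)/g_v(\beta)$ with respect to $d\xi\,\nu(dt)\,\sigma(du)$.

Each visit to step 1 ends the procedure with probability $\bar\alpha=\int\alpha_v(\beta)\phi_{1/p}(v)\,dv$. By Jensen's inequality, $\bar\alpha\ge e^{-3/2}/2>1/9$. This proves termination and the claim on the expected cost.

A visit to step 1 continues with probability $g_v(\beta)$, and this factor cancels the denominator in the density of the accepted triple. With respect to a measure free of $\beta$, the output therefore has density

$$
p_\beta(z)=\phi_{1/p}(\zeta-\beta)\,\alpha_{\zeta-\beta}(\beta)\prod_{j=1}^M\phi_{1/p}(v_j)\,w_{v_j}(u_j,t_j,\xi_j)\,\phi_{t_j}(\xi_j-\beta).
$$

The weights $w_{v_j}(u_j,t_j,\xi_j)$ do not involve $\beta$, and

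$$
e^{\ell(\beta)}\alpha_{\zeta-\beta}(\beta)=\tfrac12\exp\{\ell(\zeta)+(\beta-\zeta)^\top\nabla\ell(\zeta)-\|\beta-\zeta\|^2\}.
$$

This proves (4), with $\omega=p+2+\sum_jt_j^{-1}$. Summing over the visits to step 1 and using $w_v\le5/4$,

$$
\mathbb E_\beta\sum_{j=1}^Mt_j^{-1}\le\sum_{j\ge1}(1-\bar\alpha)^{j-1}\cdot\frac54\int t^{-1}\nu(dt)\le135\,p .
$$

Thus $\mathbb E_\beta\,\omega\le138p$.

The same calculation shows that $\sum_j\|\xi_j\|/t_j$ is integrable. So are $\zeta$ and $\nabla\ell(\zeta)$, because $\zeta$ has Gaussian tails and $\nabla\ell$ is Lipschitz. It follows that $\beta\mapsto\mathrm{KL}(P_{\tilde\beta}\,\|\,P_\beta)$ is $\ell$ plus a quadratic, with Hessian

$$
\nabla^2\ell(\beta)+(\mathbb E_{\tilde\beta}\,\omega)I\preceq139\,p\,I .
$$

This function attains its minimum, zero, at $\tilde\beta$. Taylor's formula gives the bound on the divergence. ∎

**Proof of Theorem 6.** We perturb a quadratic with a sign pattern that is nearly balanced on every superlevel set of every function in $V$. A conjugate augmentation can then reproduce the pattern only if $z$ carries order $p$ units of information about $\beta$.

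*Step 1: the log-likelihood.* Let $N=2^p$. The balls of radius $1/2$ around a maximal $1/2$-separated subset of the unit ball cover that ball. Comparing volumes gives points $b_1,\dots,b_N$ in the unit ball at mutual distances at least $1/2$.

Let $\chi(\beta)$ be a fixed smooth function of $\|\beta\|^2$, equal to one at the origin and to zero for $\|\beta\|\ge1/5$. The operator norms of its first five derivatives are bounded independently of $p$. Fix a universal $\kappa\in(0,1]$ such that those of $\kappa\chi$ are at most $1/4$. For signs $s_i\in\{-1,1\}$, set

$$
\ell(\beta)=\ell_0(\beta)+\kappa\sum_{i=1}^Ns_i\,\chi(\beta-b_i),\qquad\ell_0(\beta)=-\tfrac38\|\beta\|^2 .
$$

The bumps have disjoint supports. Hence $\ell\in\mathcal F_p$ and $I/2\preceq-\nabla^2\ell\preceq I$. Also $\ell(b_i)=\ell_0(b_i)+\kappa s_i$.

*Step 2: the signs.* Let $\mathcal S$ be the family of sets $\{i:f(b_i)>0\}$ with $f\in V$. Its Vapnik–Chervonenkis dimension is at most $\dim V\le N^{1/4}$ (Dudley, 1978), so $|\mathcal S|\le(N+1)^{N^{1/4}}$ (Sauer, 1972).

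For independent uniform signs and a fixed set $S$, Hoeffding's inequality bounds the probability of $|\sum_{i\in S}s_i|>N^{2/3}$ by $2\exp(-N^{1/3}/2)$. For large $p$, a union bound therefore gives signs with

$$
\Big|\sum_{i\in S}s_i\Big|\le N^{2/3}\qquad\forall\,S\in\mathcal S. \tag{B.4}
$$

Fix these signs. The full index set belongs to $\mathcal S$, because $V$ contains the constants.

*Step 3: concentration of a posterior.* Take any $V$-conjugate augmentation of $\ell$. Draw an index $i$ uniformly and then $z\sim P_{b_i}$. Write $\bar P$ for the marginal law of $z$ and $\mathbb E$ for its expectation. The posterior probabilities $q_i=p_{b_i}(z)/\sum_kp_{b_k}(z)$ satisfy $\mathbb Eq_i=1/N$.

Put $\rho_i=q_ie^{\kappa s_i}$. For fixed $z$, the number $\log\rho_i$ equals $\log p(y,z\mid b_i)-\ell_0(b_i)$ plus a constant free of $i$. It is thus the value at $b_i$ of a function in $V$. Hence $\{i:\rho_i>t\}\in\mathcal S$ for every $t>0$.

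Let $\tau=N^{-5/6}$ and $D=\{i:\rho_i>\tau\}$. By (B.4), for every $z$,

$$
\sum_{i\notin D}s_i\rho_i=\int_0^\tau\Big(\sum_{i:\rho_i>t}s_i-\sum_{i\in D}s_i\Big)dt\le2\tau N^{2/3}=2N^{-1/6}.
$$

On the other hand, $s_i\rho_i=q_i(\sinh\kappa+s_i\cosh\kappa)$. Applying (B.4) to the full index set,

$$
\mathbb E\sum_is_i\rho_i=\sinh\kappa+\frac{\cosh\kappa}{N}\sum_is_i\ge\kappa-2N^{-1/3}.
$$

Since $s_i\rho_i\le eq_i$, the last two displays give, for large $p$,

$$
\mathbb E\sum_{i\in D}q_i\ge\frac{\kappa-4N^{-1/6}}{e}\ge\frac\kappa3 .
$$

*Step 4: the divergence.* For $i\in D$ we have $Nq_i\ge N^{1/6}/e$. For every other $i$ we have $q_i\log(Nq_i)\ge-1/N$. Thus, for large $p$,

$$
\begin{aligned}
\frac1N\sum_i\mathrm{KL}(P_{b_i}\,\|\,P_0)&\ge\frac1N\sum_i\mathrm{KL}(P_{b_i}\,\|\,\bar P)=\mathbb E\sum_iq_i\log(Nq_i)\\
&\ge\frac\kappa3\Big(\frac{p\log2}{6}-1\Big)-1 .
\end{aligned}
$$

The first inequality holds because its left side is its right side plus $\mathrm{KL}(\bar P\,\|\,P_0)$. The last expression is at least $cp$, with $c=\kappa/30$, once $p$ exceeds a universal $p_0$. Some $b_i$ is then the required $\tilde\beta$. ∎

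**Proof of Corollary 7.** Finite divergences make $\log(p_\beta/p_{\tilde\beta})$ integrable under $P_{\tilde\beta}$ for every $\beta$. The linear and quadratic coefficients of the complete-data log-likelihood are therefore integrable. So the EM bound is a tangent quadratic, with curvature $W(\tilde\beta)\succeq-\nabla^2\ell(\tilde\beta)\succ0$.

At the point $\tilde\beta$ of Theorem 6, concavity of $\ell$ gives $cp\le\Delta(0\mid\tilde\beta)\le\tilde\beta^\top W\tilde\beta/2$. Hence $W$ has an eigenvalue at least $2cp$. Choose $a=-\nabla\ell(\tilde\beta)$, so that $\tilde\beta$ is the maximizer. Since $-\nabla^2\ell\preceq I$, the smallest eigenvalue of $-W^{-1}\nabla^2\ell(\tilde\beta)$ is at most $1/(2cp)$. This proves the first claim.

The MM map is $\beta\mapsto\beta+\nabla\ell(\beta)+a$. Its Jacobian $I+\nabla^2\ell$ has norm at most $1/2$, which proves the second. ∎

**Proof of Corollary 8.** Parts 1 and 2 follow by applying Theorem 5 to each $\ell_i$ and multiplying the augmentations.

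For part 3, change coordinates so that $\Omega_0=I$. Theorem 5 gives

$$
\mathrm{KL}(P_{\tilde\beta}\,\|\,P_\beta)\le70\|X(\beta-\tilde\beta)\|^2\le70\lambda\|\beta-\tilde\beta\|^2 .
$$

Let $\pi$ be the posterior and $\mathsf P$ the transition kernel on $\beta$. By Pinsker's inequality and data processing, $\mathsf P(\beta,\cdot)$ and $\mathsf P(\tilde\beta,\cdot)$ are within $1/2$ in total variation whenever $\|\beta-\tilde\beta\|\le\delta:=[140(1+\lambda)]^{-1/2}$.

The rest is the standard conductance argument, used for data augmentation by Lee and Zhang (2024). The law $\pi$ has a log-concave density with respect to $N(0,I)$. Every measurable partition $S_1,S_2,S_3$ with $\mathrm{dist}(S_1,S_2)\ge\delta$ therefore satisfies $\pi(S_3)\ge(\log2)\,\delta\,\pi(S_1)\pi(S_2)$ (Cousins and Vempala, 2014).

Given a measurable set $A$, take

$$
S_1=\{\beta\in A:\mathsf P(\beta,A^c)<1/4\},\qquad S_2=\{\beta\notin A:\mathsf P(\beta,A)<1/4\},
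$$

and let $S_3$ be the remainder. The sets $S_1$ and $S_2$ are at distance at least $\delta$. Reversibility gives $\int_A\mathsf P(\beta,A^c)\,\pi(d\beta)\ge\pi(S_3)/8$.

If $\pi(S_1)<\pi(A)/2$ or $\pi(S_2)<\pi(A^c)/2$, then $\pi(S_3)\ge\pi(A)\pi(A^c)/2$. Otherwise the isoperimetric inequality gives $\pi(S_3)\ge(\log2)\,\delta\,\pi(A)\pi(A^c)/4$. In both cases,

$$
\int_A\mathsf P(\beta,A^c)\,\pi(d\beta)\ge k\,\pi(A)\pi(A^c),\qquad k=\frac{\delta\log2}{32}.
$$

For a reversible kernel, this inequality for all $A$ implies a spectral gap of at least $k^2/8$ (Lawler and Sokal, 1988). This has the form $c'/(1+\lambda)$. ∎
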